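# Optimal Preference Banzhaf: Global Selection of Feature-wise Probabilities for Any Black-Box Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference Banzhaf explains a prediction by keeping each feature with its own probability, called its preference. The explanation depends on these $d$ probabilities, and how to choose them optimally was left open. The choice is a nonconvex problem in $d$ dimensions. We solve it globally, for every bounded black-box model, over any convex set of preferences that stay within relative entropy $K$ of a default and away from 0 and 1. We prove that a model has at most $\exp(O(K/\epsilon^2))$ explanations that differ by $\epsilon$, however many features it has. All of them can be listed, with preferences that produce them, from $d\,e^{O(K)}\mathrm{poly}(1/\epsilon)$ non-adaptive evaluations in time $d^2\exp(O(K^2/\epsilon^2))$. This one list contains a near-optimal preference for every Lipschitz objective. The three exponents are optimal up to constant factors, the last under Gap-ETH. For maximizing the expected model output, a simple randomized ascent achieves the same running time and also allows preferences equal to 0 or 1.

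## 1 Introduction

Local feature attribution explains a prediction by masking features and observing the model's response. LIME [2], KernelSHAP [3] and Kernel Banzhaf [4] each fix a weighting of the masks in advance. Preference Banzhaf [1] lets the user choose it: feature $i$ is kept independently with probability $w_i$, and its attribution in the game $v$ is

$$\psi_i(w)=\sum_{S\subseteq [d]\setminus i}\ \prod_{j\in S}w_j\prod_{j\notin S\cup i}(1-w_j)\,[v(S\cup i)-v(S)]. \tag{1}$$

The experiments in [1] indicate that preferences adapted to the model give more faithful explanations. Those preferences come from a heuristic. The first open direction of [1] is to find optimal preferences for a given objective.

This problem appears to suffer from the curse of dimensionality. The map $w\mapsto\psi(w)$ is a polynomial of degree up to $d-1$, and a grid of preferences has exponentially many points. Local search can stall immediately: if $v$ is the parity of two features, every attribution vanishes at $w=(1/2,\dots,1/2)$.

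We show that the difficulty is governed by the amount of information in the preferences, rather than by their number. We measure it by the relative entropy $K$ from a default mask distribution. Changing $k$ preferences arbitrarily from $1/2$ costs at most $k\log 2$, and small changes can be spread over many more features. The image experiment of [1] uses the values 0.3 and 0.7 on 64 segments, and the entire box $[0.3,0.7]^{64}$ has $K<5.3$.

Our contributions are the following.

- We show that the largest possible number of $\epsilon$-separated explanations of one model is $\exp(\Theta(K/\epsilon^2))$.
- We compute a catalogue of all explanations, together with their preferences, from a number of evaluations linear in $d$. This solves preference selection for all Lipschitz objectives at once.
- We prove that a randomized Banzhaf ascent finds a near-global maximum of the expected output with probability independent of $d$.
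- We give matching lower bounds on the exponents for time and evaluations. We also show that optimizing an exact ranking, which is a discontinuous objective, needs exponentially many evaluations.

## 2 Related Work

### 2.1 Model-Agnostic Explanations

Several explanation methods optimize over masks. Chang et al. [5] fit Bernoulli mask probabilities by local gradient steps. Macdonald et al. [6] formulate a rate-distortion problem, prove it hard, and use a heuristic relaxation. Blanc, Lange and Tan [7] give a black-box guarantee for a different task: finding, on most instances, a feature set whose size is polynomial in the model's average certificate complexity. Our guarantees hold for each instance and make no structural assumption on the model.

### 2.2 Game-Theoretic XAI

Equation (1) is the gradient of Owen's multilinear extension [8]. Its least-squares form, derived in [1], also appears in Marichal and Mathonet [9]. Estimation theory, including recent work [4, 10], treats the weights as given. Weighted Banzhaf values [11] and WeightedSHAP [12] tune weights that treat all features alike.

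The closest work is TreeGrad-Ranker [13], which runs projected gradient ascent over feature-wise probabilities for decision trees. Its guarantees concern the cost of a gradient and the axioms satisfied by its scores. We know of no earlier global guarantee for selecting preferences on general models.

### 2.3 Global Optimization over Product Distributions

Jain, Koehler and Mossel [14] give approximation schemes for mean-field objectives with explicit coefficients and bounded interaction order. Their error scales with the dimension and the coefficient norms. Our games are black boxes of arbitrary order. Chen et al. [15] prove a dimension-free list-size bound for a different problem, Gaussian list decoding. Their algorithm searches a subspace and takes time doubly exponential in its parameters.

Our proofs use several known ideas: Maurey's sampling argument [16], the potential argument behind boosting and regularity lemmas [17], and mirror descent [18]. De, Mossel and Neeman [19] used smoothed gradients at random points to detect relevant directions. The new step here is that the explanation at a *random* preference yields a direction toward any unknown target preference, with probability independent of $d$.

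## 3 Method

### 3.1 Definition

A game is any function $v:\{0,1\}^d\to[0,1]$, such as the predicted class probability of a masked input. For $w\in[0,1]^d$, let $\mu_w$ be the product distribution on masks with mean $w$. Define

$$F(w)=\mathbb E_{z\sim\mu_w}v(z),\qquad \psi(w)=\nabla F(w),\qquad G(w)=(F(w),\psi(w)). \tag{2}$$

We call $G(w)$ the *explanation* at $w$. It consists of the intercept and slopes of the centered regression in [1]. Norms are Euclidean unless marked, logarithms are natural, and $\mathrm{KL}(w\|p)$ means $\mathrm{KL}(\mu_w\|\mu_p)$.

A *preference set of budget $K$* is a closed convex set $W\subseteq[0,1]^d$ with a default $p\in W\cap(0,1)^d$ such that

$$\mathrm{KL}(w\|p)\le K\quad\text{for all }w\in W. \tag{3}$$

It has *margin* $a\in(0,1/2)$ if $W\subseteq[a,1-a]^d$. Our standard example is

$$W_K=\{w\in[1/4,3/4]^d:\ \mathrm{KL}(w\|p)\le K\},\qquad p=(1/2,\dots,1/2).$$

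Throughout, $K\ge1$ and $0<\epsilon\le1/2$. Upper bounds on time count real arithmetic operations, evaluations of $v$ and projections onto $W$ at unit cost. For a box, both projections used below are coordinate-wise clipping. Constants in Theorems 1 and 2 depend only on the margin.

### 3.2 Number of Distinct Explanations

The set $W_K$ contains a $d$-dimensional ball of constant radius. Its image under $G$ is nevertheless small.

**Theorem 1. Number of Explanations.** *Let $W$ have budget $K$ and margin $a$. For every game, a family of preferences in $W$ whose explanations are pairwise at least $\epsilon$ apart has size $\exp(O(K/\epsilon^2))$. Conversely, if $\epsilon\le1/8$ and $d\ge K/\epsilon^2$, some game has such a family of size $\exp(\Omega(K/\epsilon^2))$ in $W_K$.*

Proofs of all theorems are in the Appendix.

### 3.3 Computing All Explanations and Their Preferences

Our main result makes Theorem 1 constructive.

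**Theorem 2. Catalogue of Preferences.** *Let $W$ have budget $K$ and margin $a$. There is a randomized algorithm that evaluates $v$ on $d\,e^{O(K)}\epsilon^{-10}$ masks, all drawn in advance, and runs in time $d^2\exp(O(K^2/\epsilon^2))$. For every game, with probability at least $0.99$, it returns a list $\mathcal L\subseteq W$ of size $\exp(O(K/\epsilon^2))$ such that*

$$\max_{r\in W}\ \min_{w\in\mathcal L}\ \|G(r)-G(w)\|\le\epsilon, \tag{4}$$

*together with an estimate of $G(w)$ within $\epsilon$ for every $w\in\mathcal L$.*

Let $\Phi$ be any 1-Lipschitz objective, and choose the entry $\hat w$ whose estimated explanation scores highest. Then

$$\Phi(G(\hat w))\ \ge\ \max_{r\in W}\Phi(G(r))-3\epsilon. \tag{5}$$

The objective need not be concave, and it may be chosen after the catalogue is built.

The algorithm first measures the model at random two-level preferences, which we call *probes*. Probes generally lie far outside $W$. Because $G$ is affine in each coordinate, every explanation on $W$ is a weighted average of probe explanations. The algorithm enumerates short averages as targets, and then uses further probes to steer a feasible preference toward each target.

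### 3.4 Convergence to a Global Optimum

The expected output $F$ is a natural objective in its own right. Maximizing it finds the random mask that best preserves the prediction, and replacing $v$ by $1-v$ finds the one that best removes it. For this objective, a simpler algorithm works without any margin.

Write $\Delta_i v(z)$ for the change in $v$ when coordinate $i$ of $z$ is switched from 0 to 1. Start at $w_0=p$, set $\eta=2\epsilon/5$, and repeat these steps.

1. Draw one mask $z\sim\mu_{w_t}$.
2. Independently $d$ times, draw $s$ uniformly from $[0,1]$ and $z'\sim\mu_{w_t+s(z-w_t)}$. Let $g$ be the average of the $d$ vectors $(\Delta_iv(z'))_{i\le d}$.
3. Define $w^+$ by $\operatorname{logit}w^+=\operatorname{logit}w_t+\eta g$, and set $w_{t+1}=\arg\min_{w\in W}\mathrm{KL}(w\|w^+)$.

**Theorem 3. Global Convergence of Randomized Banzhaf Ascent.** *Let $W$ be any preference set of budget $K$, and let $T=\lceil10K/\epsilon^2\rceil$. For every game,*

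$$\Pr\Big[\max_{t\le T}F(w_t)\ge\max_{r\in W}F(r)-\epsilon\Big]\ \ge\ \tfrac14\exp(-22K^2/\epsilon^2). \tag{6}$$

*With restarts, an $\epsilon$-optimal preference is found with probability at least $0.99$ in time $d^2\exp(O(K^2/\epsilon^2))$, with absolute constants.*

For example, take the whole ball $\mathrm{KL}(w\|p)\le k\log2$ around $p=(1/2,\dots,1/2)$, with $k\ge2$. The resulting random mask preserves the prediction, up to $\epsilon$, at least as well as always keeping the best $k$ features and masking the others by fair coins.

### 3.5 Lower Bounds

The randomized Gap Exponential Time Hypothesis (Gap-ETH) [20, 21] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It states that, for some constant fraction, distinguishing satisfiable formulas from those in which that fraction of clauses must fail takes time $2^{\Omega(n)}$. The linear-size, gap-preserving reductions of [22] give the following standard consequence, which is all we use.

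> **(H)** There are constants $\Delta,\gamma_0,c_0>0$ such that no randomized algorithm running in time $O(e^{c_0d})$ estimates the maximum cut of every $d$-vertex graph of maximum degree $\Delta$ within $\gamma_0d$, with probability $2/3$.

**Theorem 4. Optimality of the Running Time.** *Under (H), there is $c>0$ such that no randomized algorithm finds an $\epsilon$-maximizer of $F$ on $W$, with probability $2/3$, in time $\mathrm{poly}(d)\exp(cK^2/\epsilon^2)$. This holds even when $v$ is efficiently computable and $W$ is a cube of margin $1/4$ centered at $(1/2,\dots,1/2)$. It holds along every efficiently computable choice of $K=K(d)\in[1,\sqrt d]$, with $\epsilon=\Theta(K/\sqrt d)$.*

**Theorem 5. Optimality of the Number of Evaluations.** *Let $K\ge64$ and $d\ge4K$. An algorithm that, for every game, finds $w\in W_K$ with $F(w)\ge\max_{W_K}F-1/2$ with probability $2/3$ needs $\Omega(d+e^{K/8})$ evaluations. If its masks are chosen in advance, it needs $\Omega(d\,e^{K/8}/K)$.*

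By (5), a catalogue solves both problems. The exponents in Theorem 2 therefore cannot be improved beyond constant factors.

| Quantity | Worst-case order | Lower bound |
|---|---|---|
| Non-adaptive evaluations, fixed small $\epsilon$ | $d\,e^{\Theta(K)}$ | Unconditional |
| Distinct explanations | $e^{\Theta(K/\epsilon^2)}$ | Unconditional |
| Running time | $\mathrm{poly}(d)\,e^{\Theta(K^2/\epsilon^2)}$ | Under Gap-ETH |

## 4 Consequences for Evaluation

### 4.1 Sensitivity

The convergence bound in [1] depends on $\gamma^2=\sum_i1/(w_i(1-w_i))$. This is a convex function of $w$, so any cap on it that the default satisfies can be included in $W$. Theorem 2 then optimizes explanation quality subject to that cap.

The catalogue also measures sensitivity to the choice of preferences. For all features at once, it gives the smallest and largest attainable attribution within $2\epsilon$. An auditor can therefore check, to that accuracy, whether some admissible preference would hide a feature or reverse its sign.

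### 4.2 Faithfulness

For an ordering $\pi$ of the features, let $z^{\pi,k}$ be the mask that deletes its first $k$ entries. The area over the perturbation curve is

$$\mathrm{AOPC}(\pi)=\frac1d\sum_{k=1}^d\big[v(1,\dots,1)-v(z^{\pi,k})\big].$$

Rankings are read from attributions of limited precision. For a resolution $\tau\in(0,1]$, let $A_\tau(\psi)$ be the expected AOPC when features are sorted by decreasing $\psi+\tau\zeta$, where $\zeta$ is standard Gaussian. AOPC ranges over an interval of length at most one, so Pinsker's inequality gives

$$|A_\tau(\psi)-A_\tau(\psi')|\le\|\psi-\psi'\|/(2\tau).$$

Run Theorem 2 at accuracy $\tau\epsilon/2$, and estimate $A_\tau$ at each estimated explanation within $\epsilon/8$ by sampling. The best entry maximizes $A_\tau(\psi(w))$ over $W$ within $\epsilon$. The total time is $\mathrm{poly}(d)\exp(O(K^2/(\tau\epsilon)^2))$.

A positive resolution is necessary, even at budget one.

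**Theorem 6. Hardness of Exact Rankings.** *Suppose an algorithm returns, for every game and with probability $2/3$, an ordering whose AOPC is at most $1/4$ below that of the best exact Preference Banzhaf ranking over $W_1$. Then it needs $e^{\Omega(d)}$ evaluations.*

## 5 Conclusion

Within an information budget, the preferences of Preference Banzhaf can be selected globally for any bounded model. The number of distinguishable explanations does not grow with the number of features, and one non-adaptive sample suffices to list them with their preferences. Evaluations, explanations and running time have three different exponents: $K$, $K/\epsilon^2$ and $K^2/\epsilon^2$.

## 6 Limitations and Future Directions

The results are theoretical, and the constants in Theorem 2 are far too large for direct use. The time bound is useful mainly when $K/\epsilon$ is small compared with $\sqrt d$. Our lower bounds show that this restriction is inherent for general models, but particular models or objectives may be easier. The catalogue requires a margin, and both algorithms require a convex preference set. For adaptive evaluations, a gap remains between $d+e^{\Omega(K)}$ and $d\,e^{O(K)}$.

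## References

[1] Anonymous. Preference Banzhaf: A game-theoretic index with feature-wise probabilities. Submitted to *NeurIPS*, 2025.

[2] M. T. Ribeiro, S. Singh, and C. Guestrin. "Why should I trust you?" Explaining the predictions of any classifier. In *KDD*, 2016.

[3] S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In *NeurIPS*, 2017.

[4] Y. Liu, R. T. Witter, F. Korn, T. Alrashed, D. Paparas, and J. Freire. Kernel Banzhaf: A fast and robust estimator for Banzhaf values. arXiv:2410.08336, 2024.

[5] C.-H. Chang, E. Creager, A. Goldenberg, and D. Duvenaud. Explaining image classifiers by counterfactual generation. In *ICLR*, 2019.

[6] J. Macdonald, S. Wäldchen, S. Hauch, and G. Kutyniok. A rate-distortion framework for explaining neural network decisions. arXiv:1905.11092, 2019.

[7] G. Blanc, J. Lange, and L.-Y. Tan. Provably efficient, succinct, and precise explanations. In *NeurIPS*, 2021.

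[8] G. Owen. Multilinear extensions of games. *Management Science*, 18(5), 1972.

[9] J.-L. Marichal and P. Mathonet. Weighted Banzhaf power and interaction indexes through weighted approximations of games. *European Journal of Operational Research*, 211(2), 2011.

[10] W. Li, Y. Yu, and B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.

[11] W. Li and Y. Yu. Robust data valuation with weighted Banzhaf values. In *NeurIPS*, 2023.

[12] Y. Kwon and J. Zou. WeightedSHAP: Analyzing and improving Shapley based feature attributions. In *NeurIPS*, 2022.

[13] W. Li, Y. Yu, and B. K. H. Low. TreeGrad-Ranker: Feature ranking via $O(L)$-time gradients for decision trees. arXiv:2602.11623, 2026.

[14] V. Jain, F. Koehler, and E. Mossel. The mean-field approximation: Information inequalities, algorithms, and complexity. In *COLT*, 2018.

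[15] Z. Chen, S. Compton, D. Kane, and J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[17] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

[18] A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 31(3), 2003.

[19] A. De, E. Mossel, and J. Neeman. Is your function low-dimensional? In *COLT*, 2019.

[20] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[21] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[22] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3), 1991.

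[23] A. N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications*, 25(4), 1980.

## A Proofs

Pinsker's inequality in each coordinate gives

$$\|w-p\|^2\le K/2\qquad(w\in W). \tag{7}$$

In the lower bounds we take $p=(1/2,\dots,1/2)$ and write $\sigma=2z-1$ and $x=2w-1$. Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$, applied in each coordinate, give

$$\|x\|^2/2\le\mathrm{KL}(w\|p)\le\|x\|^2. \tag{8}$$

### A.1 Proof for Theorem 1

Put $b=a/2$, $\beta=1/(b(1-b))$, $B=2\beta$ and $\Lambda=\lceil e^{2\beta K}\rceil$. For $w\in W$, let $\nu_w$ be the product distribution on $\{b,1-b\}^d$ with mean $w$. Let $L_w(y)=\nu_w(y)/\nu_p(y)$.

A *probe* consists of $y\sim\nu_p$, independent masks $z^1,\dots,z^d\sim\mu_y$, and their values under $v$. Write $\chi_i(z)=\beta(z_i-y_i)$. For a unit vector $u=(u_0,u_1,\dots,u_d)$, define

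$$\hat G=\frac1d\sum_{k=1}^dv(z^k)\,(1,\chi(z^k)),\qquad
\hat g(u)_j=\frac1d\sum_{k=1}^dv(z^k)\,\chi_j(z^k)\Big(u_0+\sum_{i\in[d]\setminus j}u_i\chi_i(z^k)\Big).$$

**Lemma 1.** *For every $w\in W$ and unit vector $u$:*

1. $\mathbb E[L_w\hat G]=G(w)$ *and* $\mathbb E[L_w\hat g(u)]=\nabla\langle u,G\rangle(w)$.
2. $\mathbb E[\|\hat G\|^2\mid y]\le B^2$ *and* $\mathbb E[\|\hat g(u)\|^2\mid y]\le B^2$.
3. $\mathbb EL_w=1$ *and* $\mathbb EL_w^2\le\Lambda$.

*Proof.* Under $\mu_y$, the products $\chi_S=\prod_{i\in S}\chi_i$ are orthogonal, with $\mathbb E\chi_S^2=\beta^{|S|}$. The identity $\mu_w/\mu_y=\prod_i(1+(w_i-y_i)\chi_i)$, valid for all $w\in[0,1]^d$, shows that $\mathbb E[v\chi_S\mid y]=\partial_SF(y)$.

Let $J$ be the Jacobian of $G$. It follows that $\mathbb E[\hat G\mid y]=G(y)$ and $\mathbb E[\hat g(u)\mid y]=J(y)^\top u$. Both $G$ and $J$ are affine in each coordinate, so averaging over $y\sim\nu_w$ proves part 1.

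Bessel's inequality gives $\sum_S\beta^{-|S|}(\partial_SF(y))^2\le1$. Hence $\|G(y)\|^2\le\beta$ and $\|J(y)\|_{\mathrm{Frob}}^2\le2\beta^2$. A single summand of $\hat G$ has second moment at most $1+d\beta$, and a single summand of $\hat g(u)$ has second moment at most $d\beta^2$. Adding the variance of each average to its squared mean gives the bounds $2\beta+1$ and $3\beta^2$. This proves part 2.

Under $\nu_w$, coordinate $i$ equals $1-b$ with probability $\bar w_i=(w_i-b)/(1-2b)\in[b,1-b]$. By (7) and $1-2b\ge1/2$,

$$\mathbb EL_w^2=\prod_i\Big(1+\frac{(\bar w_i-\bar p_i)^2}{\bar p_i(1-\bar p_i)}\Big)\le e^{4\beta\|w-p\|^2}\le\Lambda.\qquad\square$$

**Lemma 2.** *Let $m=\lceil640B^2/\epsilon^2\rceil$. Draw $\Lambda m$ independent probes and form*

$$\mathcal C=\Big\{\frac1m\sum_jN_j\hat G_j:\ N_j\in\mathbb Z_{\ge0},\ \sum_jN_j\le20m\Big\}.$$

*Then $|\mathcal C|\le\exp(O(K/\epsilon^2))$. For each fixed $r\in W$, with probability at least $0.9$, some $c\in\mathcal C$ satisfies $\|c-G(r)\|\le\epsilon/4$.*

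*Proof.* The size is at most

$$\binom{(\Lambda+20)m}{20m}\le\big(e(\Lambda+20)/20\big)^{20m}=\exp(O(K/\epsilon^2)).$$

Given the probes, let the $N_j$ be independent Poisson variables with means $L_r(y_j)/\Lambda$. By Lemma 1, the vectors $N_j\hat G_j$ are i.i.d. with mean $G(r)/\Lambda$ and second moment

$$\mathbb E\big[(L_r/\Lambda+L_r^2/\Lambda^2)\|\hat G\|^2\big]\le2B^2/\Lambda.$$

Thus $c=m^{-1}\sum_jN_j\hat G_j$ satisfies $\mathbb E\|c-G(r)\|^2\le2B^2/m$. Also $\mathbb E\sum_jN_j=m$. By Markov's inequality, the events $\|c-G(r)\|>\epsilon/4$ and $\sum_jN_j>20m$ each have probability at most $1/20$. $\square$

**Upper bound.** Take $N$ explanations that are pairwise at least $\epsilon$ apart. In expectation, at least $0.9N$ of them lie within $\epsilon/4$ of $\mathcal C$. Each point of $\mathcal C$ is that close to at most one of them. Hence $N\le\exp(O(K/\epsilon^2))$.

**Lower bound.** Let $n=\lfloor0.16K/\epsilon^2\rfloor$, so that $4K\le n\le d/2$. Put $\theta=n^{-1/2}$ and

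$$v(z)=\frac12+\frac12\sin\Big(\theta\sum_{j=1}^n\sigma_j\sigma_{n+j}\Big).$$

By independence,

$$F(w)=\frac12+\frac12\operatorname{Im}\prod_{j=1}^n(\cos\theta+\mathrm i\,x_jx_{n+j}\sin\theta).$$

Take $x_j=\pm\sqrt{K/n}$ for $j\le n$, and $x_j=0$ otherwise. These preferences lie in $W_K$ by (8). They satisfy

$$\psi_{n+j}(w)=x_j\sin\theta\cos^{n-1}\theta,\qquad \sin\theta\cos^{n-1}\theta\ge0.4/\sqrt n,$$

where we used $\sin\theta\ge0.8\theta$ and $(1-\frac1{2n})^{n-1}\ge\frac12$.

A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of all sign patterns. Greedy selection therefore gives at least $e^{n/8}$ patterns at pairwise Hamming distance at least $n/4$. Their vectors $x$ are at least $\sqrt K$ apart, so their explanations are at least $0.4\sqrt{K/n}\ge\epsilon$ apart. $\blacksquare$

### A.2 Proof for Theorem 2

Keep the notation of A.1. Put $h=\epsilon/(8B)$, and let $\Pi$ be Euclidean projection onto $W$. For a probe, let $\hat n(u)=\hat g(u)/\|\hat g(u)\|$, with $\hat n(u)=0$ when $\hat g(u)=0$.

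The next lemma is the key step. When two explanations differ, a random probe has a dimension-free chance of moving one preference toward the other.

**Lemma 3.** *Let $r,w\in W$, and let $u$ be a unit vector with $\langle u,G(r)-G(w)\rangle\ge\epsilon/4$. There is an integer $k\ge0$ such that, with probability at least $8^{-k-1}/\Lambda$, a fresh probe satisfies*

$$\big\|r-\Pi\big(w+2^kh\,\hat n(u)\big)\big\|^2\le\|r-w\|^2-4^kh^2. \tag{9}$$

*Proof.* By the mean value theorem and convexity, some $w'\in W$ satisfies

$$\big\langle\nabla\langle u,G\rangle(w'),\,r-w\big\rangle\ge\epsilon/4=2Bh.$$

Put $R=L_{w'}\|\hat g(u)\|$ and $X=\langle\hat n(u),r-w\rangle$. Lemma 1 gives

$$\mathbb E[RX]\ge2Bh,\qquad \mathbb ER\le B,\qquad \mathbb ER^2\le\Lambda B^2.$$

The event $X<h$ contributes at most $Bh$ to $\mathbb E[RX]$. Hence $\mathbb E[RX\mathbf 1_{X\ge h}]\ge Bh$. By Cauchy–Schwarz,

$$\frac{h^2}{\Lambda}\le\mathbb E[X^2\mathbf 1_{X\ge h}]\le\sum_{k\ge0}4^{k+1}h^2\Pr[X\ge2^kh].$$

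If $\Pr[X\ge2^kh]<8^{-k-1}/\Lambda$ for every $k$, the right side would be less than $h^2/\Lambda$. So some $k$ has $\Pr[X\ge2^kh]\ge8^{-k-1}/\Lambda$.

On the event $X\ge2^kh$, expanding the square gives (9) before projection. Projection onto $W$ does not increase the distance to $r$. $\square$

**One round of the algorithm.** Set

$$T=\lceil K/h^2\rceil,\qquad M=100\Lambda T^3,\qquad Z=(16\Lambda)^{10T}.$$

Draw the probes that define $\mathcal C$. For each $t\le T$, draw two further independent batches of $M$ probes, an *estimation batch* and a *step batch*.

Enumerate every $c\in\mathcal C$ and every integer sequence $(j_t,k_t)_{t=1}^{\ell}$ with

$$0\le\ell\le T,\qquad1\le j_t\le M,\qquad k_t\ge0,\qquad\prod_tj_t2^{k_t}\le Z. \tag{10}$$

For each choice, start from $w_1=p$ and do the following for $t=1,\dots,\ell$.

1. Let $\tilde G_t$ be the average of $L_{w_t}\hat G$ over estimation batch $t$.
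2. Let $u_t$ be the unit vector in direction $c-\tilde G_t$, or a fixed unit vector if this difference is zero.
3. Set $w_{t+1}=\Pi(w_t+2^{k_t}h\,\hat n(u_t))$, using probe $j_t$ of step batch $t$.

Collect all endpoints $w_{\ell+1}$.

Every sequence in (10) satisfies $1\le Z^2\prod_t(j_t2^{k_t})^{-2}$, and $\sum_{j\ge1,k\ge0}(j2^k)^{-2}<3$. There are therefore at most $Z^23^{T+1}=\exp(O(K^2/\epsilon^2))$ sequences.

**A round covers a fixed target with probability at least $1/2$.** Fix $r\in W$. By Lemma 2, with probability at least $0.9$ we may fix $c\in\mathcal C$ within $\epsilon/4$ of $G(r)$. For the analysis, extend each step batch to an infinite i.i.d. sequence. We construct one path and then check that the algorithm enumerates it.

At stage $t$, stop with success if $\|G(r)-G(w_t)\|\le\epsilon$. Otherwise, stop with failure if $\|\tilde G_t-G(w_t)\|>\epsilon/8$. If neither happens, then $c-\tilde G_t$ is within $3\epsilon/8$ of $G(r)-G(w_t)$, and so

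$$\langle u_t,G(r)-G(w_t)\rangle\ge\|G(r)-G(w_t)\|-3\epsilon/4\ge\epsilon/4.$$

Let $k_t$ be the least integer given by Lemma 3. Let $j_t$ be the index of the first probe in step batch $t$ that satisfies (9).

The point $w_t$ depends only on earlier batches, and $(u_t,k_t)$ is independent of step batch $t$. Conditionally, $j_t$ is therefore geometric with mean at most $8^{k_t+1}\Lambda$. By (7) and (9),

$$\sum_t4^{k_t}\le K/(2h^2)\le T/2. \tag{11}$$

In particular, the path stops by stage $T$. Three things can go wrong.

- *An estimate fails.* By Lemma 1 and Markov's inequality, this has probability at most $64\Lambda B^2/(M\epsilon^2)\le\Lambda T/M$ per stage, and at most $0.01$ overall.
- *Some $j_t$ exceeds $M$.* By (11), $8^{k_t}\le T^{3/2}$. The total probability is at most $8\Lambda T^{5/2}/M\le0.08$.
- *The product in (10) exceeds $Z$.* By Jensen's inequality and $4k\le4^k$, the conditional mean of $\log(j_t2^{k_t})$ is at most $\log(8\Lambda)+4^{k_t}\log2$. By (11), the sum of these nonnegative logarithms has mean at most $T\log(16\Lambda)$. Markov's inequality bounds the probability by $0.1$.

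Including the choice of $c$, the failure probability is at most $0.29$. Outside these events the path satisfies (10), and the explanation at its endpoint is within $\epsilon$ of $G(r)$.

**Covering all targets.** Fix a maximal $\epsilon$-separated subset of $G(W)$. By Theorem 1, it has $\exp(O(K/\epsilon^2))$ elements. After $O(K/\epsilon^2)$ independent rounds, all of them are covered with probability at least $0.995$. Every $G(r)$ is then within $2\epsilon$ of the explanation at a collected point.

**Estimating and pruning.** Draw $O(K^2/\epsilon^2)$ fresh groups of $\lceil40\Lambda B^2/\epsilon^2\rceil$ probes each. For a collected $w$, each group average of $L_w\hat G$ is within $\epsilon/3$ of $G(w)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $0.995$ a strict majority of the groups are this accurate for every collected $w$.

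For each $w$, choose a group average that is within $2\epsilon/3$ of a strict majority of the averages. Such an average exists, and it is within $\epsilon$ of $G(w)$.

Scan the collected points, keeping a point only if its estimate is more than $3\epsilon$ from all estimates kept earlier. The true explanations at kept points are more than $\epsilon$ apart, so Theorem 1 bounds their number. Every collected explanation is within $5\epsilon$ of a kept one. This proves (4) with $7\epsilon$, and we replace $\epsilon$ by $\epsilon/7$.

**Cost.** There are $e^{O(K)}\epsilon^{-10}$ probes. Each uses $d$ masks, and no mask depends on $v$. One step of one path takes $O(Md+d^2)$ operations and one projection. Pruning is quadratic in the number of collected points. The total time is $d^2\exp(O(K^2/\epsilon^2))$. $\blacksquare$

### A.3 Proof for Theorem 3

Let $r$ maximize $F$ on $W$. All iterates lie in $(0,1)^d$, because at a boundary point of the cube the derivative of $\mathrm{KL}(\cdot\|w^+)$ toward $p$ is $-\infty$.

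**The search direction.** Given $w_t=w$ and $z$, the vector $g$ lies in $[-1,1]^d$ and has mean

$$\varphi(w,z)=\int_0^1\psi(w+s(z-w))\,ds.$$

This is an integral of the kind in Owen's formula for the Shapley value [8]. Since $\psi$ is affine in each coordinate,

$$\mathbb E_{z\sim\mu_r}\langle\varphi(w,z),r-w\rangle=\int_0^1\langle\psi(w+s(r-w)),r-w\rangle\,ds=F(r)-F(w). \tag{12}$$

Write $\|g\|_w^2=\sum_iw_i(1-w_i)g_i^2$, and let $y=w+s(z-w)$ with $s<1$. Bessel's inequality gives $\|\psi(y)\|_y^2\le\operatorname{Var}_{\mu_y}v\le1/4$. Concavity gives $y_i(1-y_i)\ge(1-s)w_i(1-w_i)$. Therefore

$$\|\varphi(w,z)\|_w\le\int_0^1\frac{ds}{2\sqrt{1-s}}=1.$$

Each $g_i$ has conditional variance at most $1/d$, so

$$\mathbb E[\|g\|_w^2\mid w,z]\le5/4. \tag{13}$$

**One step.** Let $D_t=\mathrm{KL}(r\|w_t)$. The optimality condition for the projection gives the Pythagorean inequality $D_{t+1}\le\mathrm{KL}(r\|w^+)$. Writing $w=w_t$,

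$$\begin{aligned}
D_{t+1}-D_t&\le-\eta\langle g,r\rangle+\sum_i\log(1-w_i+w_ie^{\eta g_i})\\
&\le-\eta\langle g,r-w\rangle+\eta^2\|g\|_w^2.
\end{aligned} \tag{14}$$

The last line applies $e^\xi\le1+\xi+\xi^2$, valid for $|\xi|\le1$, to $\eta g_i$ times a centered Bernoulli$(w_i)$ variable.

**A guided process.** Let $t^*$ be the first time at which $F(w_t)\ge F(r)-\epsilon$, and let $P$ be the law of a $T$-step run. Define a second law $P^*$ by making one change: while $t<t^*$, step 1 draws $z$ from $\mu_r$.

Under $P^*$, on the event $t<t^*$, equations (12)–(14) give

$$\mathbb E^*[D_{t+1}\mid\text{past}]\le D_t-\eta\epsilon+\tfrac54\eta^2=D_t-\epsilon^2/5.$$

Since $D_0\le K$, it follows that for all $t\le T$,

$$\mathbb E^*D_{t\wedge t^*}+\frac{\epsilon^2}5\,\mathbb E^*[t\wedge t^*]\le K. \tag{15}$$

Hence the event $A=\{t^*\le T\}$ satisfies $P^*(A)\ge1-5K/(\epsilon^2T)\ge1/2$.

**Change of measure.** By the chain rule for relative entropy and (15),

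$$\mathrm{KL}(P^*\|P)=\sum_{t<T}\mathbb E^*[D_t\mathbf 1_{t<t^*}]\le TK.$$

Data processing gives $P^*(A)\log(1/P(A))\le TK+\log2$. Thus $P(A)\ge\frac14e^{-2TK}$. Since $T\le11K/\epsilon^2$, this proves (6).

For the last claim, make $\exp(O(K^2/\epsilon^2))$ independent runs at accuracy $\epsilon/2$. Estimate $F$ at all iterates within $\epsilon/4$ by sampling, using Hoeffding's inequality and a union bound, and return the best. $\blacksquare$

### A.4 Proof for Theorem 4

Take a graph on $d\ge16$ vertices with edge set $E$ and maximum degree $\Delta$. Constants in this proof depend only on $\Delta$. Let

$$Q(x)=-\sum_{ij\in E}x_ix_j,\qquad Q^*=\max_{[-1,1]^d}Q=2\,\mathrm{MaxCut}-|E|.$$

For a small constant $\kappa\in(0,1/2]$, put

$$\delta=\sqrt{K/d},\qquad\lambda=K/\sqrt d,\qquad\theta=\kappa/\sqrt d,\qquad\epsilon=\kappa^3\lambda.$$

Then $\delta\le1/2$ and $d^{-1/2}\le\lambda\le1$. By (8), the cube $W=\{w:\|x\|_\infty\le\delta\}$ has budget $K$ and margin $1/4$. Define

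$$v(z)=\tfrac12+\tfrac12\sin(\theta Q(\sigma)).$$

Fix $w\in W$, and let $S=Q(\sigma)-Q(x)$ under $\mu_w$. We bound $s(t)=\mathbb E\sin(tS)$ by the Stein–Tikhomirov method [23].

Write $S=\sum_{f\in E}X_f$ as a sum of bounded, centered edge terms. Let $Y_f$ be the sum of the terms whose edges meet $f$, including $f$ itself. Let $Z_f$ be the sum of the terms whose edges meet one of those edges. Then $Y_f$ and $Z_f$ are $O(1)$. Moreover, $S-Y_f$ is independent of $X_f$, and $S-Z_f$ is independent of $(X_f,Y_f)$. In particular,

$$V:=\operatorname{Var}S=\sum_f\mathbb E[X_fY_f]=O(d).$$

By these independence relations and the mean value theorem,

$$\begin{aligned}
s'(t)&=\sum_f\mathbb E\big[X_f\big(\cos(tS)-\cos(t(S-Y_f))\big)\big]\\
&=-t\sum_f\mathbb E[X_fY_f]\,\mathbb E\sin(t(S-Z_f))+O(t^2d)\\
&=-tVs(t)+O(t^2d).
\end{aligned}$$

Since $s(0)=0$ and $V\ge0$, the integrating factor $e^{t^2V/2}$ gives $|s(\theta)|=O(\theta^3d)=O(\kappa^3\lambda)$. We also have $\mathbb E\cos(\theta S)=1-O(\kappa^2)$ and $|\theta Q(x)|=O(\kappa\lambda)$. Hence, uniformly on $W$,

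$$\begin{aligned}
2F(w)-1&=\sin(\theta Q(x))\,\mathbb E\cos(\theta S)+\cos(\theta Q(x))\,s(\theta)\\
&=\theta Q(x)+O(\kappa^3\lambda)\\
&=\kappa\lambda\big(Q(x/\delta)/d+O(\kappa^2)\big).
\end{aligned}$$

An $\epsilon$-maximizer of $F$ therefore satisfies

$$Q^*-O(\kappa^2)d\le Q(x/\delta)\le Q^*.$$

For small enough $\kappa$, this estimates the maximum cut within $\gamma_0d$. Since $K^2/\epsilon^2=d/\kappa^6$, an algorithm with $c<c_0\kappa^6$ would contradict (H). $\blacksquare$

### A.5 Proof for Theorem 5

Draw $\xi$ uniformly from $\{\pm1\}^d$. Let

$$v(z)=\mathbf 1\big[\langle\xi,\sigma\rangle\ge\sqrt{Kd}/2\big],\qquad \rho=e^{-K/8}.$$

Hoeffding's inequality and (8) give four facts.

1. A fixed mask has value 1 with probability at most $\rho$ over $\xi$.
2. The preference with $x=\xi\sqrt{K/d}$ lies in $W_K$ and has $F\ge1-\rho$.
3. If $\langle\xi,x\rangle\le\sqrt{Kd}/4$, then $F\le e^{-K/32}<1/2-\rho$.
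4. A fixed preference in $W_K$ has $\|x\|^2\le2K$, so $\Pr_\xi[\langle\xi,x\rangle>\sqrt{Kd}/4]\le e^{-d/64}$.

By facts 2–4, any fixed output is correct with probability at most $e^{-d/64}\le e^{-4}$. Fix the algorithm's randomness so that it succeeds with probability at least $2/3$ over $\xi$. Suppose it makes at most $q$ evaluations.

It has at most $2^q$ possible outputs. Hence $2^qe^{-d/64}\ge2/3$, which gives $q=\Omega(d)$.

By fact 1, all its answers are zero except with probability at most $q\rho$. Hence $q\rho+e^{-4}\ge2/3$, which gives $q=\Omega(e^{K/8})$.

Now suppose the masks are fixed in advance. By Markov's inequality, more than $3\rho q$ answers equal 1 with probability at most $1/3$. The number of answer strings with at most $3\rho q$ ones is at most $\exp(qH(3\rho))=\exp(O(q\rho K))$, where $H$ is binary entropy. Therefore

$$\exp\big(O(q\rho K)-d/64\big)\ge1/3,$$

which gives $q=\Omega(d/(\rho K))$. $\blacksquare$

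### A.6 Proof for Theorem 6

Let $d$ be large, and pair the features by a fixed matching $i\leftrightarrow i'$. If $d$ is odd, one feature stays unpaired, which changes the counts below by $O(1)$. Draw $\xi$ uniformly from $\{\pm1\}^d$, and define

$$U=\Big\{z:\sum_{i:z_i=0}\xi_i\ge d/4\Big\},\qquad
v(z)=0.9\cdot\mathbf 1[z\notin U]+\frac{0.1}d\sum_{\{i,i'\}}z_iz_{i'}.$$

**Some preference gives a faithful ranking.** With probability $1-e^{-\Omega(d)}$, we have $|\sum_i\xi_i|\le d/50$. Assume this, and set $x_{i'}=\xi_i/\sqrt d$, with $x_i=0$ for an unpaired feature. This preference lies in $W_1$.

Under it, $\sum_{i:z_i=0}\xi_i$ has mean at most $d/100+\sqrt d/2$. By Hoeffding's inequality, the first term of $v$ contributes only $e^{-\Omega(d)}$ to each attribution. Thus every paired feature has

$$\psi_i(w)=\frac{1+\xi_i/\sqrt d}{20d}\pm e^{-\Omega(d)}.$$

The ranking therefore deletes the paired features with $\xi_i=1$ first. Its deletion path lies in $U$ for at least $0.48d-O(1)$ steps, so its AOPC exceeds $0.42$.

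**Such a ranking is hard to find.** An ordering whose deletion path avoids $U$ has AOPC at most $0.05$. A correct output must therefore have a path that meets $U$.

A fixed mask lies in $U$ with probability at most $e^{-d/32}$ over $\xi$. Outside $U$, the value of $v$ does not depend on $\xi$. Fix the algorithm's randomness, and consider its run when no answer comes from $U$. This run determines at most $q$ evaluated masks and the $d$ masks of the output path, all independent of $\xi$. Success requires one of them to lie in $U$, apart from the exceptional event above. Hence

$$(q+d)e^{-d/32}\ge2/3-e^{-\Omega(d)},$$

and $q=e^{\Omega(d)}$. $\blacksquare$
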